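# Global Likelihood Maximization by Incremental Stochastic EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** General nonasymptotic results on incremental EM concern stationary points, and they treat simulation in the E step as a source of error. We show that simulation yields a global guarantee. Consider a curved exponential latent variable model with a Lipschitz M step, and run online EM with one exact posterior draw per iteration and step sizes $1/k$. After $K=\tilde O((1+\kappa+\tau)/\varepsilon)$ iterations, the objective is within $\varepsilon$ of its global minimum with probability at least $\frac12e^{-\kappa}(e^2K)^{-\tau/2}$. Here $\kappa$ is the mean divergence between the posteriors at a global minimizer and at the starting point, and $\tau$ is a scaled variance of the statistic at that minimizer. The bound does not otherwise depend on the sample size, the dimension or the shape of the likelihood. With restarts the cost is exponential in $\kappa$ and $\tau$, and for small $\varepsilon$ its logarithm is optimal up to a constant factor among simulation-based algorithms. Finally, accurate expectations cannot replace the draws. For every $p\ge2$ and every large dimension $q$, there are models that restarted stochastic EM solves with $\tilde O(q^{1/p})$ draws, while any algorithm using E steps with worst-case error $q^{-p}$ needs $\exp(q^{1-1/p})$ of them.

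## 1 Introduction

The Expectation Maximization (EM) algorithm (Dempster et al., 1977) minimizes a penalized negative log-likelihood $F$ built from $n$ observations. Each of its iterations reads all the data, which motivated incremental and online versions (Neal and Hinton, 1998; Cappé and Moulines, 2009).

Fast Incremental EM (FIEM) reaches a squared mean field below $\varepsilon$ with $O(n+n^{2/3}/\varepsilon)$ conditional expectations (Karimi et al., 2019; Fort et al., 2021). SPIDER-EM needs $O(n+\sqrt n/\varepsilon)$ (Fort et al., 2020), which is the optimal order for smooth finite sums (Peng et al., 2026).

Our starting point is the March 2020 working version of Fort et al. (2021), called FGM below. It also studies a perturbed FIEM, in which the expectations are simulated. There, the Monte Carlo variance enters the bounds as an error term.

These results do not say which stationary point is reached, and a local optimum can be arbitrarily poor (Jin et al., 2016). Known global guarantees are of three types.

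- They concern particular models (Xu et al., 2016; Zhou et al., 2025).
- They need a start in the right basin (Balakrishnan et al., 2017; Chen, 2018).
- They are asymptotic, as for annealing (Gaetan and Yao, 2003) and for the attainability of attractors (Benaïm, 1999).

Stochastic EM (Celeux and Diebolt, 1985; Delyon et al., 1999) has long been used to escape poor local optima. We know of no quantitative bound, valid for general models, on its chance of finding the global one.

**Contributions.**

1. Theorem 1 gives such a bound without any smoothness assumption. For a Lipschitz M step, Theorem 2 expresses it through two numbers $\kappa$ and $\tau$ evaluated at a global minimizer.
2. Under the Lipschitz conditions of FGM, a control variate lowers the exponent of $1/\varepsilon$ to the part of $\tau$ due to the latent variables, at the price of a larger prefactor (Proposition 4).
3. For small $\varepsilon$, the logarithm of the optimal number of draws is of order $\kappa+\tau\log(1/\varepsilon)$ (Theorem 7).
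4. E steps computed to any fixed polynomial precision can be exponentially weaker than draws (Theorem 8). Hence Theorem 2 cannot follow from an analysis that uses only the size of the error in the E step.

The bounds are useful when $\tau$ is small compared with the dimension, as in penalized high-dimensional models. When $\tau$ is of the order of the dimension, they do not improve on a grid search. We require exact draws and do not treat MCMC.

**Related ideas.** Our proof combines the free energy of Neal and Hinton (1998) with the logarithmic redundancy of plug-in codes (Azoury and Warmuth, 2001; Grünwald and de Rooij, 2005). The change of measure is related to sequential imputation (Kong et al., 1994) and to the entropy arguments of Eldan (2018).

Guessing the latent variables of a small subsample is a classical device in clustering (Inaba et al., 1994). Blind guesses cost a factor exponential in $1/\varepsilon$. We show that the guesses made by stochastic EM cost only a polynomial factor.

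The lower bounds use hidden perturbations (Nemirovski and Yudin, 1983) and moment matching in a hidden direction (Diakonikolas et al., 2017).

## 2 Motivation

### 2.1 The problem

We use the framework of FGM. The goal is to minimize over $\Theta$ the function

$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad \mathcal L_i(\theta)=-\log\int h_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)}\,\mu(\mathrm dz).$$

The posterior density of the $i$-th latent variable is

$$p_i(z;\theta)=h_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)+\mathcal L_i(\theta)\big).$$

**H1.** The measure $\mu$ is $\sigma$-finite and all the functions above are measurable, with $h_i\ge0$ and with $s_i,\phi$ valued in $\mathbb R^q$. For all $i$ and $\theta$, $\mathcal L_i(\theta)$ is finite and $\bar s_i(\theta)=\int s_i\,p_i(\cdot;\theta)\,\mathrm d\mu$ exists.

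Set $\bar s=n^{-1}\sum_i\bar s_i$, $\bar\psi=n^{-1}\sum_i\psi_i$ and

$$\mathsf L(s,\theta)=\bar\psi(\theta)+\mathsf R(\theta)-\langle s,\phi(\theta)\rangle .$$

**H2.** There is an open convex set $\mathcal S\supset\bar s(\Theta)$ whose closure contains every $s_i(z)$. For $s\in\mathcal S$, the function $\mathsf L(s,\cdot)$ has a unique minimizer $\mathsf T(s)$, and $\mathsf T$ is measurable.

When $F$ has a global minimizer $\theta_\star$, we write $F_\star=F(\theta_\star)$ and $s_\star=\bar s(\theta_\star)$.

### 2.2 Incremental stochastic EM

Algorithm 1 is online EM with each conditional expectation replaced by one draw. It is the perturbed stochastic approximation scheme that FGM use as a baseline, with Monte Carlo size one. No artificial noise is added.

> **Algorithm 1.**
> **Data:** $K\ge1$, $\theta^0\in\Theta$, $\widehat S^0\in\mathcal S$, $k_0\ge0$.
> **Result:** $\theta^1,\dots,\theta^K$.
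>
> For $k=0,\dots,K-1$:
> 1. Draw $J_{k+1}$ uniformly in $\{1,\dots,n\}$, then $Z_{k+1}\sim p_{J_{k+1}}(\cdot;\theta^k)$.
> 2. Set $\widehat S^{k+1}=\widehat S^k+(k_0+k+1)^{-1}\big(s_{J_{k+1}}(Z_{k+1})-\widehat S^k\big)$.
> 3. Set $\theta^{k+1}=\mathsf T(\widehat S^{k+1})$.

We allow $k_0=0$ only if every $s_i(z)$ lies in $\mathcal S$. By convexity, the iterates then always stay in $\mathcal S$.

### 2.3 A version with a control variate

Algorithm 2 adds the control variate of FIEM. Its memory is refreshed by full passes, as in Chen et al. (2018), at most $2+\log_2K$ times.

> **Algorithm 2.**
> **Data:** $K\ge1$, $\widehat S^0\in\mathcal S=\mathbb R^q$, $\theta^0=\mathsf T(\widehat S^0)$, a batch size $b$.
> **Result:** $\theta^1,\dots,\theta^K$.
>
> For $k=0,\dots,K-1$:
> 1. If $k\in\{0,1,2,4,8,\dots\}$, set $\mathsf S_i=\bar s_i(\theta^k)$ for all $i$, and $\widetilde S=n^{-1}\sum_i\mathsf S_i$.
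> 2. Draw $b$ independent pairs $(J_l,Z_l)$, with $J_l$ uniform and $Z_l\sim p_{J_l}(\cdot;\theta^k)$.
> 3. Set $X_{k+1}=\widetilde S+b^{-1}\sum_l\big(s_{J_l}(Z_l)-\mathsf S_{J_l}\big)$.
> 4. Set $\widehat S^{k+1}=\widehat S^k+(k+1)^{-1}(X_{k+1}-\widehat S^k)$ and $\theta^{k+1}=\mathsf T(\widehat S^{k+1})$.

## 3 Probability of reaching the global minimum

### 3.1 A general result

The likelihood may be unbounded, as it is for Gaussian mixtures. We therefore compare the algorithm with an arbitrary way of imputing the latent variables.

A family of probability densities $\rho=(\rho_1,\dots,\rho_n)$ is *admissible* if $s_i$ and $\log(\rho_i/h_i)$ are $\rho_i$-integrable and $s_\rho=n^{-1}\sum_i\int s_i\rho_i\,\mathrm d\mu$ lies in $\mathcal S$. Define

$$\mathcal K_\rho(\theta)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(\rho_i\,\|\,p_i(\cdot;\theta)\big),\qquad \mathcal F(\rho)=\inf_\theta\{F(\theta)+\mathcal K_\rho(\theta)\},$$

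$$D_\rho(\theta)=\mathsf L(s_\rho,\theta)-\mathsf L(s_\rho,\mathsf T(s_\rho))\ge0 .$$

For any $\theta'$, the family $\rho_i=p_i(\cdot;\theta')$ is admissible and satisfies $\mathcal F(\rho)\le F(\theta')$.

Let $X_1,X_2,\dots$ be independent copies of $s_J(Z)$, where $J$ is uniform and $Z\sim\rho_J$. Set

$$\bar X^k=\frac{k_0\widehat S^0+X_1+\dots+X_k}{k_0+k},\qquad \mathcal D_k=\mathbb E\big[D_\rho(\mathsf T(\bar X^k))\big].$$

Thus $\mathcal D_k$ is the excess risk of the estimator fitted to $k$ *completely observed* examples.

**Theorem 1.** *Assume H1 and H2. Let $\rho$ be admissible, and suppose that*

$$\mathcal H=\mathcal K_\rho(\theta^0)+\sum_{k=1}^{K-1}\mathcal D_k+K\mathcal D_K$$

*is finite. For Algorithm 1, the variable $\Delta=\big(\min_{1\le k\le K}F(\theta^k)-\mathcal F(\rho)\big)_+$ satisfies*

$$\mathbb E\big[e^{-K\Delta}\big]\ge e^{-\mathcal H},\qquad \mathbb P\Big(\Delta\le\frac{1+\mathcal H}{K}\Big)\ge\frac12e^{-\mathcal H}.\tag{1}$$

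*If $\rho_i=p_i(\cdot;\theta_\star)$ for a global minimizer $\theta_\star$, then (1) also holds with $\Delta=F(\theta^K)-F_\star$.*

*Sketch of proof.* Compare the algorithm with an ideal run that draws from the posteriors at $\theta_\star$. The ideal run averages independent variables, so it approaches $s_\star$. The two runs differ at step $k$ by the relative entropy $\mathcal K_\rho(\theta^k)=D_\rho(\theta^k)-(F(\theta^k)-F_\star)$. Since $\theta_\star$ is a global minimizer, the last term can be dropped, whatever the shape of $F$. The details are in Section 3.4.

### 3.2 Error rates for a Lipschitz M step

Fix any norm $\|\cdot\|$ on $\mathbb R^q$, with dual norm $\|\cdot\|_*$. Set $c_0=1$ if it comes from an inner product, and $c_0=2$ otherwise.

**H3.**
1. $F$ has a global minimizer $\theta_\star$, and every $s_i(z)$ lies in $\mathcal S$.
2. The map $\Phi=\phi\circ\mathsf T$ satisfies $\|\Phi(s)-\Phi(s')\|_*\le v\|s-s'\|$ on $\mathcal S$.

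For the Euclidean norm, item 2 follows from the assumptions of FGM, with $v$ equal to their $v_{\max}$. Let $\kappa$ and $\tau$ be finite numbers such that

$$\kappa\ge\frac1n\sum_i\mathrm{KL}\big(p_i(\cdot;\theta_\star)\,\|\,p_i(\cdot;\theta^0)\big),\qquad \tau\ge\frac{c_0v}n\sum_i\int\|s_i-s_\star\|^2\,p_i(\cdot;\theta_\star)\,\mathrm d\mu.\tag{2}$$

**Theorem 2** (following Theorem 1). *Assume H1 to H3 and run Algorithm 1 with $k_0=0$. For every $K\ge1$,*

$$\mathbb E\Big[e^{-K(F(\theta^K)-F_\star)}\Big]\ge e^{-\kappa}(e^2K)^{-\tau/2}.\tag{3}$$

*Let $\varepsilon\in(0,1]$, $\Lambda=(1+\kappa+\tau)/\varepsilon$ and $K=\lceil2\Lambda\log(e\Lambda)\rceil$. Then*

$$\mathbb P\big(F(\theta^K)\le F_\star+\varepsilon\big)\ge\tfrac12\,e^{-\kappa}(e^2K)^{-\tau/2}.\tag{4}$$

Among $\lceil2e^\kappa(e^2K)^{\tau/2}\log(1/\eta)\rceil$ independent runs, one therefore ends at an $\varepsilon$-minimizer with probability at least $1-\eta$. One evaluation of $F$ per run selects the best. No regularity of the E step is assumed, and the Monte Carlo variance may be infinite away from $\theta_\star$.

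**Corollary 3.** *Assume H1, with $\Theta\subset\mathbb R^q$ closed and convex, $\phi(\theta)=\theta$ and $\|s_i(z)\|\le r$. Suppose that $\bar\psi+\mathsf R$ is continuous and $\lambda$-strongly convex for $\|\cdot\|_*$. Then (4) holds from $\theta^0=\mathsf T(0)$, with $\kappa=r^2/(2\lambda)$ and $\tau=8r^2/\lambda$. For an inner product norm one can take $\tau=r^2/\lambda$.*

For fixed $r^2/\lambda$, the total number of draws and M steps is thus polynomial in $1/\varepsilon$, uniformly in $n$, in $q$ and in the latent space.

An example is logistic regression with noisy labels and covariates $a_i$. The latent variable is the true label $z\in\{0,1\}$, with $s_i(z)=za_i$ and $\psi_i(\theta)=\log(1+e^{\langle a_i,\theta\rangle})$. A ridge penalty requires $\|a_i\|_2\le r$. An entropy penalty on the simplex requires only $\|a_i\|_\infty\le r$.

**The exponent in (3) cannot be lowered.** Take $n=1$, $\mathsf T(s)=s$, $s_1(z)=z$ and posterior $\mathcal N(\lambda\theta,\lambda I_q)$, so that $F(\theta)=(1-\lambda)\|\theta\|_2^2/2$. From $\theta^0=0$, (2) holds with $\kappa=0$ and $\tau=q$.

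Let $K\ge8$ and $1-\lambda=1/\log K$. Then $\theta^K\sim\mathcal N(0,\sigma^2I_q)$, and the first draw alone contributes

$$\sigma^2\ge\lambda\prod_{k=2}^K\Big(1-\frac{1-\lambda}k\Big)^2\ge\lambda K^{-2(1-\lambda)}\ge\frac1{15}.$$

The left side of (3) equals $(1+K(1-\lambda)\sigma^2)^{-q/2}$, which is at most $(15\log K/K)^{\tau/2}$.

### 3.3 The effect of the control variate

The variance in (2) includes the variance between observations. The control variate removes that part from the exponent and keeps the noise of the imputations.

**H4.** $\mathcal S=\mathbb R^q$, the norm comes from an inner product, and each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz. Set $L^2=n^{-1}\sum_iL_i^2$.

**Proposition 4.** *Assume H1 to H4 and run Algorithm 2 with $b\ge2L^2$. Suppose that*

$$\tau_{\rm mis}=\frac vn\sum_i\int\|s_i-\bar s_i(\theta_\star)\|^2p_i(\cdot;\theta_\star)\,\mathrm d\mu$$

*is finite, and set $\mathcal H=\frac52bv\|\widehat S^0-s_\star\|^2+\frac12\tau_{\rm mis}(9+\log K)$. Then*

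$$\mathbb P\Big(F(\theta^K)\le F_\star+\frac{1+\mathcal H}{bK}\Big)\ge\frac12e^{-\mathcal H}.$$

When $\Phi$ has a constant positive definite Jacobian $B$, choose $\|s\|^2=s^TBs$. Then $v=1$, and $\tau_{\rm mis}$ is the trace of the Jacobian of the EM map at $s_\star$. This is the sum of the fractions of missing information of Dempster et al. (1977).

### 3.4 Proofs

#### 3.4.1 Auxiliary results

**Lemma 5.** *Assume H1 and H2, and let $\rho$ be admissible. For every $\theta$,*

$$F(\theta)+\mathcal K_\rho(\theta)=\mathcal F(\rho)+D_\rho(\theta).\tag{5}$$

*If $\rho_i=p_i(\cdot;\theta_\star)$, then $\mathcal F(\rho)=F_\star$ and $\theta_\star=\mathsf T(s_\star)$. Under H3, for $s\in\mathcal S$,*

$$D_\rho(\mathsf T(s))\le\frac v2\|s-s_\rho\|^2,\qquad D_\rho(\mathsf T(s))\le\langle\Phi(s)-\Phi(s_\rho),s-s_\rho\rangle.\tag{6}$$

*Proof.* The formula for $p_i$ gives

$$F(\theta)+\mathcal K_\rho(\theta)=\mathsf L(s_\rho,\theta)+\frac1n\sum_i\int\rho_i\log(\rho_i/h_i)\,\mathrm d\mu .$$

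Subtracting the minimum over $\theta$ proves (5). If $\rho_i=p_i(\cdot;\theta_\star)$, the left side is at least $F_\star$, with equality at $\theta_\star$. So $\theta_\star$ minimizes $\mathsf L(s_\star,\cdot)$.

The function $\Psi(s)=\sup_\theta\{-\mathsf L(s,\theta)\}$ is convex on $\mathcal S$, and $\Phi(s)$ is a subgradient at $s$. Since $\Phi$ is continuous, $\nabla\Psi=\Phi$. Moreover,

$$D_\rho(\mathsf T(s))=\Psi(s_\rho)-\Psi(s)-\langle\Phi(s),s_\rho-s\rangle .$$

The first bound in (6) follows because $\nabla\Psi$ is $v$-Lipschitz. The second follows from $\Psi(s_\rho)-\Psi(s)\le\langle\Phi(s_\rho),s_\rho-s\rangle$. □

**Lemma 6.** *Let $Y\ge0$, and let $\mathbb Q$ be a probability such that $\mathrm{KL}(\mathbb Q\|\mathbb P)+\mathbb E_{\mathbb Q}[Y]\le\mathcal H<\infty$. Then $\mathbb E[e^{-Y}]\ge e^{-\mathcal H}$ and $\mathbb P(Y\le1+\mathcal H)\ge e^{-\mathcal H}/2$.*

*Proof.* By Jensen's inequality,

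$$\mathbb E[e^{-Y}]\ge\mathbb E_{\mathbb Q}\Big[\exp\Big(-Y-\log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\Big)\Big]\ge e^{-\mathcal H}.$$

The second claim follows from $\mathbb E[e^{-Y}]\le\mathbb P(Y\le1+\mathcal H)+e^{-1-\mathcal H}$. □

#### 3.4.2 Proof of Theorem 1

Let $\mathbb P$ be the law of $(J_k,Z_k)_{k\le K}$, and let $\sigma$ be the first $k\ge1$ with $F(\theta^k)\le\mathcal F(\rho)$. Define $\mathbb Q$ by the same recursion, except that $Z_{k+1}\sim\rho_{J_{k+1}}$ whenever $\sigma>k$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal K_\rho(\theta^0)+\sum_{k=1}^{K-1}\mathbb E_{\mathbb Q}\big[\mathbf 1_{\sigma>k}\,\mathcal K_\rho(\theta^k)\big].$$

On $\{\sigma>k\}$ we have $F(\theta^k)\ge\mathcal F(\rho)$, so (5) gives $\mathcal K_\rho(\theta^k)\le D_\rho(\theta^k)$. Since $\mathcal K_\rho\ge0$, (5) also gives $\Delta\le\mathbf 1_{\sigma>K}D_\rho(\theta^K)$.

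Under $\mathbb Q$, the run can be built from the independent sequence $(X_j)$ so that $\widehat S^k=\bar X^k$ on $\{\sigma\ge k\}$. As $D_\rho\ge0$, it follows that $\mathbb E_{\mathbb Q}[\mathbf 1_{\sigma>k}D_\rho(\theta^k)]\le\mathcal D_k$. Therefore

$$\mathrm{KL}(\mathbb Q\|\mathbb P)+\mathbb E_{\mathbb Q}[K\Delta]\le\mathcal H,$$

and Lemma 6 proves (1).

If $\rho_i=p_i(\cdot;\theta_\star)$, then $F\ge\mathcal F(\rho)$ everywhere. The same argument applies with $\sigma=\infty$ and $\Delta=F(\theta^K)-F_\star$. □

#### 3.4.3 Proof of Theorem 2 and Corollary 3

Take $\rho_i=p_i(\cdot;\theta_\star)$ and set $\xi_j=X_j-s_\star$. We claim that $\mathcal D_k\le\tau/(2k)$.

For an inner product norm, this follows from the first bound in (6), because $\mathbb E\|\bar X^k-s_\star\|^2=\mathbb E\|\xi_1\|^2/k$.

For a general norm, note that $\bar X^k-\xi_j/k$ lies in $\mathcal S$ and is independent of the centered variable $\xi_j$. The second bound in (6) then gives

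$$\mathcal D_k\le\frac1k\sum_{j=1}^k\mathbb E\big\langle\Phi(\bar X^k)-\Phi(\bar X^k-\xi_j/k),\xi_j\big\rangle\le\frac vk\,\mathbb E\|\xi_1\|^2\le\frac\tau{2k}.$$

Hence $\mathcal H\le\kappa+\frac\tau2(2+\log K)$, which proves (3).

For (4), put $y=\log(e\Lambda)\ge1$. Then $K\le3\Lambda y$, so $\log K\le\log3+(y-1)+\log y\le2y$. It follows that

$$1+\mathcal H\le\varepsilon\Lambda\big(1+\tfrac12\log K\big)\le2\varepsilon\Lambda y\le\varepsilon K,$$

and (1) gives (4).

In Corollary 3, strong convexity makes $\mathsf T$ well defined and $1/\lambda$-Lipschitz on $\mathbb R^q$. The function $F$ is the sum of a continuous strongly convex function and a Lipschitz function, so it has a minimizer. By (5) and (6),

$$\mathcal K_\rho(\mathsf T(0))\le\frac{\|s_\star\|^2}{2\lambda}\le\frac{r^2}{2\lambda}.$$

Finally, $\mathbb E\|\xi_1\|^2$ is at most $4r^2$, and at most $r^2$ for an inner product norm. □

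#### 3.4.4 Proof of Proposition 4

Let $\mathbb Q$ be the law of the run in which all latent variables are drawn from the posteriors at $\theta_\star$. Put $e_k=\mathbb E_{\mathbb Q}\|\widehat S^k-s_\star\|^2$. The chain rule, (5) and (6) give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)+bK\,\mathbb E_{\mathbb Q}[F(\theta^K)-F_\star]\le\frac{bv}2\Big(\sum_{k=0}^{K-1}e_k+Ke_K\Big).\tag{7}$$

Let $\iota(j)\le j$ be the last time the memory was refreshed, and put $M=\tau_{\rm mis}/(bv)$. Under $\mathbb Q$, the variables $X_{j+1}-s_\star$ are martingale increments. Since $\theta_\star=\mathsf T(s_\star)$, H4 bounds their second moments by $M+L^2e_{\iota(j)}/b$. As $\widehat S^k$ is the mean of $X_1,\dots,X_k$,

$$k^2e_k\le kM+\frac12\sum_{j=0}^{k-1}e_{\iota(j)},\qquad k\ge1.\tag{8}$$

Set $E=2M+e_0$. By induction, (8) gives $e_k\le E/k$ for $k\ge1$. For $j\ge1$ we have $\iota(j)\ge j/2$, hence $e_{\iota(j)}\le2E/j$. Substituting this back into (8),

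$$\sum_{k=1}^{K-1}e_k\le M(1+\log K)+\frac E2\sum_{k\ge1}\frac1{k^2}+E\sum_{j\ge1}\frac1j\sum_{k>j}\frac1{k^2}\le M(1+\log K)+3E .$$

The bracket in (7) is thus at most $M(9+\log K)+5e_0$. Lemma 6 concludes the proof. □

## 4 Lower bounds

In this section the norm is the standard Euclidean one, and the models have the form

$$\Theta=\mathcal S=\mathbb R^q,\quad s_i(z)=z,\quad\phi(\theta)=\theta,\quad\psi_i(\theta)=\|\theta\|^2/2,\quad\mathsf R=0 .$$

Then $\mathsf T(s)=s$ and $v=1$. A model is described by the measures $\mathsf m_i=h_i\mu$ on $\mathbb R^q$. With $\mathcal Z_i(\theta)=\int e^{\langle z,\theta\rangle}\mathsf m_i(\mathrm dz)$, we have

$$F(\theta)=\frac{\|\theta\|^2}2-\frac1n\sum_i\log\mathcal Z_i(\theta),\qquad\bar s_i=\nabla\log\mathcal Z_i .$$

Let $\mathcal C(\kappa,\tau)$ be the class of such models, with any $n$ and $q$, for which (2) holds at some global minimizer with $\theta^0=0$. Algorithms know $n$ and $q$, may be randomized and adaptive, and learn about the $\mathsf m_i$ only through calls.

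### 4.1 Algorithms based on simulation

In one call, a *simulation algorithm* chooses $(i,\theta)$. It receives a draw from $p_i(\cdot;\theta)$ and a number within $\varepsilon/4$ of $F(\theta)$.

Let $Q(\kappa,\tau,\varepsilon)$ be the least number of calls with which such an algorithm outputs an $\varepsilon$-minimizer with probability at least $1/2$. This must hold on every model in $\mathcal C(\kappa,\tau)$, and for all answers meeting these requirements.

**Theorem 7.** *Let $\kappa\ge2$, let $\tau\ge3$ be an integer, and let $\varepsilon\le1/16$. Then*

$$Q(\kappa,\tau,\varepsilon)\ge\max\Big\{\frac{e^\kappa}{10},\ \frac{(16\tau^2\varepsilon)^{-(\tau-1)/4}}{130}-1\Big\}.\tag{9}$$

*There are absolute constants $c,C>0$ such that, if also $\varepsilon\le(4\tau)^{-4}$,*

$$c\Big(\kappa+\tau\log\frac1\varepsilon\Big)-C\le\log Q(\kappa,\tau,\varepsilon)\le C\Big(\kappa+\tau\log\frac1\varepsilon\Big).\tag{10}$$

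*The upper bound is attained by restarting Algorithm 1.*

### 4.2 Algorithms based on expectations

In one call, an *expectation algorithm with precision $\delta$* chooses $(i,\theta)$. It receives $\bar s_i(\theta)$ and $F(\theta)$, each with an arbitrary error of norm at most $\delta$. This covers EM, incremental EM, FIEM and SPIDER-EM run with such E steps, with any step sizes, restarts or added noise.

**Theorem 8.** *Let $p\ge2$ be an integer, and let $q$ be large enough in terms of $p$. There is a family of models in $\mathcal C(p^{-1}\log q,1)$, of dimension $q$, with $n=1$ and an $O(\log q)$-Lipschitz map $\bar s$, such that:*

1. *On each model, restarting Algorithm 1 yields a point with $F\le F_\star+1$ with probability at least $1/2$. It uses $O(q^{1/p}\log^2q)$ draws and values of $F$, the latter with precision $1/4$.*
2. *Let an expectation algorithm with precision $q^{-p}$ make at most $\exp(q^{1-1/p})$ calls. For some model in the family and some choice of errors, it outputs such a point with probability at most $\exp(-q^{1-1/p})$.*

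These models satisfy the assumptions H1 to H4 of FGM.

A simple example shows the mechanism. Take $\mathcal Z(\theta)=e^{\|\theta\|^2/4}+\cosh(a\langle u,\theta\rangle)$, with $a$ large and $u$ an unknown unit vector. The minimizers are close to $\pm au$, and one draw at $\theta=0$ equals $\pm au$ with probability $1/2$. By contrast, an E step at a point orthogonal to $u$ reveals nothing about $u$.

The proof modifies this example so that E steps at *nearly* orthogonal points depend on $u$ by less than $q^{-p}$. We claim no lower bound for E steps of infinite precision.

### 4.3 Proofs

#### 4.3.1 Auxiliary results

Write $x=\|\theta\|^2$, $t=\langle u,\theta\rangle$ and $a=\sqrt{8\log q}$. Asymptotic notation refers to $q\to\infty$.

**Lemma 9.** *Fix an integer $m\ge0$. Let $n=1$, $\|u\|=1$, $w\in[1/q,1]$ and*

$$\mathsf m_1=\mathcal N(0,I/2)+\sum_{j=1}^mf_j\,\mathcal N(0,\sigma_j^2I)+\frac w2(\delta_{au}+\delta_{-au}),$$

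*where the $f_j$ are even functions with values in $[0,2]$, and $\sigma_j^2\le1/4$. Write $\mathcal Z=\mathcal Z_1$. For large $q$, $F$ has a minimizer, $F_\star\le-2\log q$, and (2) holds from $\theta^0=0$ with*

$$\tau=1,\qquad\kappa=\log(2\mathcal Z(0)/w)+o(1).$$

*Moreover, $\bar s$ is $O(\log q)$-Lipschitz.*

*Proof.* Put $P=we^{a^2/2}/2\ge q^3/2$ and $\sigma_0^2=1/2$. Then

$$e^{-F(\theta)}=\mathsf B(\theta)+Pe^{-\|\theta-au\|^2/2}+Pe^{-\|\theta+au\|^2/2},\qquad0\le\mathsf B(\theta)\le(2m+1)e^{-x/4}.$$

So $F$ is continuous, coercive and even. It has a minimizer $\theta_\star$ with $\langle u,\theta_\star\rangle\ge0$, and $F_\star\le-\log P$.

At $\theta=\theta_\star$, the posterior gives mass at most $e^{-a^2/2}=q^{-4}$ to $-au$. Its continuous part is dominated by $2P^{-1}e^{-x/4}\sum_{j=0}^m\mathcal N(\sigma_j^2\theta_\star,\sigma_j^2I)$. Hence

$$\mathbb E\|Z-au\|^2\le4a^2q^{-4}+O\big(P^{-1}e^{-x/4}(q+x+a^2)\big)=O(q^{-2}).$$

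This bounds the variance. Since $\theta_\star=s_\star=\mathbb E[Z]$, it also gives $\|\theta_\star\|\le a+O(1/q)$. By (5),

$$\mathcal K_\rho(0)=F_\star+\frac{\|\theta_\star\|^2}2-F(0)\le\log\frac{2\mathcal Z(0)}w+o(1).$$

The Jacobian of $\bar s$ at any $\theta$ is the posterior covariance. In a unit direction $e$, it is at most $\mathbb E\langle e,Z-\theta/2\rangle^2$. Using $\mathcal Z\ge e^{x/4}$, we bound the contribution of each component.

- The first Gaussian contributes at most $1/2$.
- Each other Gaussian contributes at most $2e^{-x/8}(1+x)=O(1)$.
- The atoms contribute at most $\min\{1,e^{a\|\theta\|-x/4}\}(a+\|\theta\|/2)^2$. This is at most $25a^2$ if $\|\theta\|\le8a$, and at most $xe^{-x/8}$ otherwise.

The total is $O(a^2)=O(\log q)$. □

For $\alpha\in(0,1)$, define the cone $\mathsf C_u=\{\theta:|t|\le\alpha\|\theta\|\}$. If $u$ is uniform on the unit sphere, then for each fixed $\theta$ (Ball, 1997, Lemma 2.2),

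$$\mathbb P(\theta\notin\mathsf C_u)\le2e^{-q\alpha^2/2}.\tag{11}$$

Each proof below chooses the model at random. It compares the true run with a *reference run*, whose answers do not depend on the model. The two runs are coupled so that they agree until an answer differs. A bound on the average probability of success then holds for at least one model.

#### 4.3.2 Proof of Theorem 7

Consider an algorithm that succeeds with $Q$ calls.

**Step 1: the dependence on $\kappa$.** Apply Lemma 9 with $m=0$, $w=5e^{-\kappa}$ and $u$ uniform. Since $\mathcal Z(0)\le2$, the model is in $\mathcal C(\kappa,\tau)$ for large $q$. Take $\alpha=q^{-1/4}$, so that $a\alpha\to0$.

The reference answers are a draw from $\mathcal N(\theta/2,I/2)$ and the value $x/2-\log(e^{x/4}+w)$, which is at least $-\log2$. For $\theta\in\mathsf C_u$:

- The reference value differs from $F(\theta)$ by at most $(\cosh(a\alpha\|\theta\|)-1)e^{-x/4}$, which tends to zero uniformly. For large $q$, it is a valid answer and $\theta$ is not an $\varepsilon$-minimizer.
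- The posterior is a mixture of the reference law and the atoms. The atoms have mass at most $we^{a\alpha\|\theta\|-x/4}\le we^{a^2\alpha^2}$.

By (11), the probability of success is at most

$$Qwe^{a^2\alpha^2}+2(Q+1)e^{-\sqrt q/2}.$$

Letting $q\to\infty$ gives $5Qe^{-\kappa}\ge1/2$.

**Step 2: the dependence on $\tau$ and $\varepsilon$.** Set

$$q=\tau-1,\qquad A=\Big\lfloor\frac1{2\sqrt\varepsilon}\Big\rfloor,\qquad n=A^2,\qquad\lambda=\frac A{A+1}.$$

Then $1/16\le n\varepsilon\le1/4$ and $A+(n-1)\lambda=n$. For $\zeta$ uniform in the unit ball, take

$$\mathsf m_1=\mathcal N(0,AI)+e^{-A\|\zeta\|^2/2}\delta_{A\zeta},\qquad\mathsf m_i=\mathcal N(0,\lambda I)\quad(i\ge2).$$

With $\omega(\theta)=e^{-A\|\theta-\zeta\|^2/2}$, this gives $F=-n^{-1}\log(1+\omega)$. Hence $\theta_\star=s_\star=\zeta$, and (5) gives $\mathcal K_\rho(0)\le1/2$. The variance in (2) equals

$$\frac{A^2\|\zeta\|^2+Aq/2}n+\frac{n-1}n\big(\lambda^2\|\zeta\|^2+\lambda q\big)-\|\zeta\|^2\le q+1 .$$

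So the model is in $\mathcal C(\kappa,\tau)$.

The reference value is $0$. The reference draw follows $\mathcal N(A\theta,AI)$ for $i=1$ and the true posterior for $i\ge2$. A true draw can be coupled with it except with probability at most $\omega(\theta)$. If $\omega(\theta)\le1/64$, the value $0$ is valid and $\theta$ is not an $\varepsilon$-minimizer.

The unit ball has volume $\pi^{q/2}/\Gamma(q/2+1)$, and $\Gamma(y+1)\le y^y$ for $y\ge1$. For fixed $\theta$, therefore,

$$\mathbb E_\zeta[\omega(\theta)]\le(2/A)^{q/2}\,\Gamma(q/2+1)\le(q/A)^{q/2}.$$

By Markov's inequality and a union bound, the probability of success is at most $65(Q+1)(q/A)^{q/2}$. Since $A\ge1/(4\sqrt\varepsilon)$, this completes the proof of (9).

**Step 3: proof of (10).** If $\varepsilon\le(4\tau)^{-4}$, then $16\tau^2\varepsilon\le\sqrt\varepsilon$, and (9) gives the lower bound.

For the upper bound, apply Theorem 2 with accuracy $\varepsilon/2$. Make $N=\lceil2e^\kappa(e^2K)^{\tau/2}\rceil$ runs and return the endpoint with the smallest reported value. It is an $\varepsilon$-minimizer with probability at least $1-1/e$, and the number of calls is $N(K+1)$.

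Here $\log K=O(\log((1+\kappa+\tau)/\varepsilon))$. We conclude using

$$\tau\log(1+\kappa+\tau)\le\kappa+\tau\log(1+\tau)\le\kappa+\tau\log(1/\varepsilon).\qquad\square$$

#### 4.3.3 Proof of Theorem 8

**Step 1: the models.** Set

$$\ell=2p^2,\quad m=2p^2\ell+1,\quad\alpha=q^{-1/(4p)},\quad\beta=q^{-1/(2p\ell)},\quad w=q^{-2/(3p)} .$$

For $0\le l\le\ell$, define

$$c_l=\prod_{\substack{0\le j\le\ell\\ j\ne l}}\frac{a^2/\beta+j^2}{j^2-l^2},\qquad g(t)=\sum_{l=0}^\ell c_l\cos(l\sqrt\beta\,t).$$

The $c_l$ are the Lagrange coefficients for evaluating at $a^2$ a polynomial known at the nodes $-l^2\beta$. Hence

$$\sum_lc_l(-l^2\beta)^k=a^{2k},\qquad0\le k\le\ell.\tag{12}$$

Also $\sum_l|c_l|=O(q^{1/(2p)}\log^\ell q)$, so $w\sum_l|c_l|\to0$.

In Lemma 9, take $\sigma_j^2=j\beta$ and

$$f_j(z)=1+(-1)^j\binom mj\,w\sum_{l=0}^\ell c_l\,e^{l^2/(2j)}\cos\Big(\frac{l\langle u,z\rangle}{j\sqrt\beta}\Big).$$

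The conditions of the lemma hold for large $q$. For $Z\sim\mathcal N(0,\sigma^2I)$ and $\nu\in\mathbb R$,

$$\mathbb E\big[e^{\langle\theta,Z\rangle}\cos(\nu\langle u,Z\rangle)\big]=e^{\sigma^2(x-\nu^2)/2}\cos(\sigma^2\nu t).$$

So the $j$-th component has transform $e^{j\beta x/2}\big(1+(-1)^j\binom mjwg(t)\big)$. By the binomial formula, $\mathcal Z=\mathcal Z_{\rm ref}+E_1+E_2$, where

$$\mathcal Z_{\rm ref}=e^{x/4}+\sum_{j=1}^me^{j\beta x/2},\qquad E_1=w\big(\cosh(at)-g(t)\big),\qquad E_2=w\,g(t)\big(1-e^{\beta x/2}\big)^m .$$

The function $\mathcal Z_{\rm ref}$ does not depend on $u$.

We have $\mathcal Z(0)=m+1$. Lemma 9 therefore places the model in $\mathcal C(p^{-1}\log q,1)$ and gives the Lipschitz bound. Item 1 follows from Theorem 2 with $\varepsilon=1/2$, since $K=O(\log q\log\log q)$ and $O(q^{1/p}\sqrt K)$ runs suffice.

**Step 2: the dependence on $u$ is small on $\mathsf C_u$.** By (12), the power series of $E_1$ in $t$ has no term of degree below $2\ell+2$. For large $q$, its coefficient of $t^{2k}$ is at most $a^{2k}/(2k)!$ in absolute value. Thus

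$$|E_1|\le(a|t|)^{2\ell+2}e^{a|t|},\qquad\|\nabla E_1\|\le a(a|t|)^{2\ell+1}e^{a|t|}.$$

On $\mathsf C_u$ we have $a|t|\le a\alpha\|\theta\|\le\|\theta\|$. By the choice of $\ell$,

$$a(a\alpha)^{2\ell+1}=a^{2\ell+2}q^{-p-1/(4p)}=o(q^{-p}).$$

For $E_2$, use $|1-e^{\beta x/2}|\le\beta xe^{\beta x/2}$. For large $q$ we also have $m\beta\le1/4$, $|wg|\le1$ and $|wg'|\le1$. This gives

$$|E_2|\le\beta^mx^me^{x/8},\qquad\|\nabla E_2\|\le\beta^m\big(x^m+mx^{m-1}\|\theta\|\big)e^{x/8},$$

and $\beta^m=\beta q^{-p}=o(q^{-p})$.

A fixed polynomial in $\|\theta\|$, multiplied by $e^{\|\theta\|}$ or by $e^{x/8}$, is at most a constant times $e^{x/4}$. With $E=E_1+E_2$ we obtain, uniformly on $\mathsf C_u$,

$$(1+\|\theta\|)\,|E|+\|\nabla E\|=o(q^{-p})\,e^{x/4}.$$

Both $\mathcal Z$ and $\mathcal Z_{\rm ref}$ are at least $e^{x/4}$, and $\|\nabla\log\mathcal Z_{\rm ref}\|\le\|\theta\|/2$. Consequently, on $\mathsf C_u$ and for large $q$,

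$$|\log\mathcal Z-\log\mathcal Z_{\rm ref}|\le q^{-p},\qquad\|\bar s-\nabla\log\mathcal Z_{\rm ref}\|=\frac{\|\nabla E-E\,\nabla\log\mathcal Z_{\rm ref}\|}{\mathcal Z}\le q^{-p}.\tag{13}$$

**Step 3: conclusion.** The reference answers are $\nabla\log\mathcal Z_{\rm ref}(\theta)$ and $x/2-\log\mathcal Z_{\rm ref}(\theta)$. In the true run, give these answers on $\mathsf C_u$ and exact answers elsewhere. By (13), the errors are at most $q^{-p}$.

On $\mathsf C_u$ we have $F\ge-\log(m+1)-1$, whereas $F_\star\le-2\log q$. The algorithm can therefore succeed only if a query or the output of the reference run lies outside $\mathsf C_u$.

Take $u$ uniform. For $Q\le\exp(q^{1-1/p})$ calls and $q$ large, (11) bounds the probability of this event by

$$2(Q+1)\exp\big(-q^{1-1/(2p)}/2\big)\le\exp\big(-q^{1-1/p}\big).\qquad\square$$
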